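# Polynomially many policy improvement steps from signs alone, for Markov decision processes and perfect information games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes and zero-sum Markov games with perfect information, with $N$ states and $m$ actions. We construct a switching rule that is told only which actions are improving for the policies it visits. With exact evaluation it reaches an optimal policy after $O(N^5m\log m)$ single switches, whatever the rewards and transition probabilities. This holds for every discount factor and for the average reward, in the multichain case with the Miller–Veinott test. Each wrong evaluation costs $O(N^2)$ further steps, so the values may be approximated. It follows that the games can be solved exactly with polynomially many arithmetic operations on the data. The bookkeeping of the rule needs polynomial space, but we have no polynomial bound on its time. A second algorithm avoids this bookkeeping and finds an $\varepsilon$-optimal policy. Given access to binary exponents, it solves deterministic games whose number and size are polynomial in $N$, $m$ and $\log(1/\varepsilon)$ only.

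## 1. Introduction and notations

In policy iteration the values of the current policy serve one purpose: they tell which actions are improvements. Van der Wal [23] showed, for the unichained average reward Markov decision process (MDP), that approximate values suffice for this purpose. The accuracy he needs depends on ergodicity constants, and his argument limits the number of improvements only by the number of policies. Here we ask whether the work can be bounded by a polynomial in which no such constants occur. We treat MDPs and perfect information games together.

Let $S:=\{1,\dots,N\}$ be the state space and $A:=\{1,\dots,m\}$, $m\ge2$, the action space. Action $a$ in state $i$ yields the real reward $r(i,a)$ and leads to $j$ with probability $p^a_{ij}$. We put $\sigma(i):=1$ if the maximizing player 1 chooses in $i$, and $\sigma(i):=-1$ if the minimizing player 2 does. An MDP has $\sigma\equiv1$.

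A policy $f:S\to A$ prescribes the actions of both players. It has reward vector $r_f$ and transition matrix $P_f$. It is *$\varepsilon$-optimal* if neither player can gain more than $\varepsilon$ in any state by deviating, and *optimal* if this holds with $\varepsilon=0$.

For $\beta\in[0,1]$ and $e:=(1,\dots,1)^T$ consider

$$r_f+\beta P_fw=w+ge,\qquad w(N)=0. \tag{1.1}$$

We call the model $(r,p,\beta)$ *regular* if (1.1) has a unique solution $(g_f,w_f)$ for every $f$. For $\beta<1$ this is always so, and the discounted reward of $f$ is $w_f+g_fe/(1-\beta)$. For $\beta=1$ it means that all $P_f$ are unichained, and $g_f$ is the gain. Define the test quantities and the set of improving switches by

$$\gamma_f(i,a):=\sigma(i)\Big\{r(i,a)+\beta\sum_jp^a_{ij}w_f(j)-w_f(i)-g_f\Big\}, \tag{1.2}$$

$$I(f):=\{(i,a)\mid\gamma_f(i,a)>0\}. \tag{1.3}$$

If $I(f)=\emptyset$, then $f$ is optimal.

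For the average reward without any chain assumption we use the test of Miller and Veinott [16]. Since $\gamma_f(i,a)$ is rational in $\beta$, the sets (1.3) are the same for all $\beta<1$ close to 1, and we take these sets. A policy with $I(f)=\emptyset$ is then Blackwell optimal, hence average optimal.

We call the map $f\mapsto I(f)$ the *pattern* of the model. Let $H$ be the set of patterns of all regular models with the given $N$, $m$ and $\sigma$. This finite set does not depend on the data.

The algorithm attaches a weight, initially 1, to each pattern in $H$. If the patterns with $I(f)=R$ carry more than half of the total weight, we call $f$ *certain* and put $J(f):=R$. If there is no such $R$, then $f$ is *uncertain*.

A *$J$-path* is a sequence of policies in which each policy $f$, except the last, is certain and is followed by the result of one switch from $J(f)$. The path is *complete* if its last policy $h$ is uncertain or has $J(h)=\emptyset$.

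**Policy improvement algorithm**

Start with any policy $f$ and repeat the following.

*Evaluation.* Evaluate $f$, exactly or approximately, and obtain a report $R$ of the improving switches. If $R=\emptyset$, stop.

*Policy improvement.* There are two cases.

(i) $f$ is certain and $R=J(f)$. Replace $f$ by the next policy on a shortest complete $J$-path from $f$.

(ii) Otherwise keep $f$, and halve the weight of every pattern with $I(f)\ne R$.

So the rule never sees a reward, a probability or a value, and it only makes switches that have just been reported as improving. We prove that it stops after polynomially many steps if the reports are correct, and that a wrong report costs only $O(N^2)$ steps.

Exponential lower bounds are known for Howard's rule [5], even on deterministic MDPs [24], and for the history-dependent rules of Cunningham and Zadeh [1, 3]. Disser, Loho, Maat and Mosis [4] give superpolynomial bounds for whole classes of rules with restricted information and memory. Our result shows that such bounds cannot extend to all rules that use only signs and history. The best earlier bound for such a rule that we know is the expected $\exp O(\sqrt{N\log Nm})$ of the random facet method [13, 15].

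MDPs can now be solved in strongly polynomial time by linear programming [17, 26]. For games, strongly polynomial bounds are known at a fixed discount factor [9]. The recent general algorithms [18, 27] are measured in the bit length of the data. Our rule gives a polynomial number of arithmetic operations on arbitrary real data. It falls short of a strongly polynomial algorithm, because computing $J$ and the path may take exponential time.

Several ingredients are known. The weights are those of Littlestone and Warmuth [12]. Komargodski, Naor and Yogev [11] use majority answers to solve total search problems with few queries, when any point may be queried. Foniok et al. [6] count the patterns of linear complementarity problems. Lemma 3.2 adapts the short paths of Stickney and Watson [22], and lemma 3.3 splits the problem as in [15]. The additional point here is that an informative policy can always be reached by a short path of predicted improvements.

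Section 2 contains the properties of patterns that we need. In section 3 we construct the short path, and in section 4 we count the steps, also with approximated values. Section 5 deals with arithmetic operations. In section 6 we give the second algorithm, for $\varepsilon$-optimal policies. Section 7 contains some remarks.

## 2. Some preliminary results

A *block* is a set of policies $B=B_1\times\dots\times B_N$ with $\emptyset\ne B_i\subset A$. A policy $f\in B$ is an *$I$-sink* of $B$ if $I(f)$ contains no $(i,a)$ with $a\in B_i$. Note that $(i,f(i))\notin I(f)$.

**Lemma 2.1.** Let $I\in H$ and let $B$ be a block.

(i) $B$ has an $I$-sink.

(ii) If $f$ and $h$ are $I$-sinks of $B$, then $I(f)=I(h)$.

**Proof.** Take a regular model with pattern $I$. Let $(Uv)(i)$ be the maximum, or for $\sigma(i)=-1$ the minimum, of $r(i,a)+\beta\sum_jp^a_{ij}v(j)$ over $a\in B_i$. Then $f\in B$ is a sink if and only if

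$$Uw_f=w_f+g_fe. \tag{2.1}$$

For $\beta<1$ this says that the discounted reward of $f$ is the fixed point of the contraction $U$. Both assertions follow.

Let $\beta=1$. Some $f$ is a sink for a sequence of discount factors tending to 1. By regularity $\gamma_f$ is continuous at $\beta=1$, which gives (i).

If $f$ and $h$ satisfy (2.1), then $g_f=g_h$, because $U^nw_f-U^nw_h$ stays bounded. Put $u:=w_f-w_h$. In each state $i$, one of the actions $f(i),h(i)$ satisfies $u(i)\le\sum_jp^a_{ij}u(j)$, and the other satisfies the reverse inequality. Suppose $u$ is not constant. Use the first action where $u$ is maximal and the second where $u$ is minimal. This gives a policy with two disjoint closed sets, which is impossible. Hence $w_f=w_h$, and (ii) follows. □

For $a\in B_i$ and $|B_i|>1$ we split $B$ into the blocks

$$B':=\{f\in B\mid f(i)\ne a\},\qquad B'':=\{f\in B\mid f(i)=a\}. \tag{2.2}$$

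**Lemma 2.2.** Let $I\in H$.

(i) If $h$ is an $I$-sink of $B$ and $f\in B$ is not, then $(j,h(j))\in I(f)$ for some $j$.

(ii) If $f$ is an $I$-sink of $B'$ with $(i,a)\in I(f)$, then every $I$-sink $h$ of $B''$ is an $I$-sink of $B$.

**Proof.** (i) Otherwise $f$ and $h$ are both sinks of the block $\prod_j\{f(j),h(j)\}$. Then $I(f)=I(h)$, so $f$ is a sink of $B$.

(ii) Let $y$ be a sink of $B$. If $y\in B'$, then $I(y)=I(f)$ contains $(i,a)$, a contradiction. So $y$ is a sink of $B''$, and $I(h)=I(y)$. □

Each part of this lemma involves the pattern at only two policies. This will be essential in section 3.

Next we use a result from real algebraic geometry. Consider $s$ polynomials of degree at most $d$ in $k$ variables, with integer coefficients of at most $L$ bits. They take $(sd)^{O(k)}$ different sign vectors in $\{-,0,+\}^s$ on $\mathbb R^k$. These vectors can be listed in work space $(\log L)(k\log sd)^{O(1)}$. See Koiran and Perifel [10], where this is derived from work of Renegar.

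**Lemma 2.3.** We have $\log|H|=O(N^3m\log m)$, and $H$ can be listed in work space polynomial in $N$ and $m$.

**Proof.** Regard $r$, $p$ and $\beta$ as $k=N^2m+Nm+1$ variables. Let $D_f$ be the determinant of the system (1.1). By Cramer's rule $D_f$ and $D_f\gamma_f(i,a)$ are polynomials of degree at most $2N$. Add the polynomials $p^a_{ij}$, $\sum_jp^a_{ij}-1$, $\beta$ and $1-\beta$.

The signs of all these tell whether a point is a regular model and, if it is, what its pattern is. Their number $s$ satisfies $\log s=O(N\log m)$, which gives the bound.

Each coefficient has polynomial length and can be computed in polynomial space by expanding the determinants. So the exponentially long input of the listing algorithm can be recomputed whenever it is needed. Repeated patterns are recognized by running the listing again. □

## 3. The existence of a short complete path

In this section the weights are arbitrary nonnegative numbers with positive sum. The map $J$ need not agree with any single pattern, but it does so on any two policies.

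**Lemma 3.1.** If $f$ and $h$ are certain, then some $I\in H$ has $I(f)=J(f)$ and $I(h)=J(h)$.

**Proof.** Two sets that each carry more than half of the weight intersect. □

A *$J$-sink* of $B$ is a certain policy $f\in B$ for which $J(f)$ contains no $(i,a)$ with $a\in B_i$. Let $d(B)$ be the number of states with $|B_i|>1$.

**Lemma 3.2.** Suppose $B$ has a $J$-sink. Then from each $f\in B$ a $J$-path of length at most $d(B)$ leads to an uncertain policy or to a $J$-sink of $B$.

**Proof.** Let $h$ be a $J$-sink. Suppose $f$ is certain and not a $J$-sink. Apply lemma 2.2(i) to the pattern given by lemma 3.1. It shows that $J(f)$ contains a switch $(j,h(j))$. This switch stays in $B$ and reduces the number of states in which the policy differs from $h$. Now repeat the argument. □

The harder case is that $B$ has no $J$-sink, so that there is no policy to aim at.

**Lemma 3.3.** Suppose $B$ has no $J$-sink, and let $d:=d(B)$. Then from each $f\in B$ a $J$-path of length at most $d(d+3)/2$ leads to an uncertain policy.

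**Proof.** We use induction on $\sum_i|B_i|$. If $f$ is uncertain, there is nothing to prove. Otherwise $J(f)$ contains some $(i,a)$ with $a\in B_i$ and $a\ne f(i)$. Split $B$ as in (2.2), so that $f\in B'$.

If $B'$ has no $J$-sink, apply the induction hypothesis to $B'$.

If $B'$ has one, lemma 3.2 brings us in at most $d$ switches to an uncertain policy, and we are done, or to a $J$-sink $f'$ of $B'$. As $f'$ is not a $J$-sink of $B$, we have $(i,a)\in J(f')$. This switch takes us into $B''$.

Suppose $B''$ had a $J$-sink $h$. Apply lemma 2.2(ii) to a pattern that agrees with $J$ at $f'$ and $h$. It shows that $h$ is a $J$-sink of $B$, a contradiction. So the induction hypothesis applies to $B''$, where $d(B'')=d-1$. The total length is at most

$$d+1+(d-1)(d+2)/2=d(d+3)/2. \qquad\square$$

Taking for $B$ the set of all policies, we get

**Corollary 3.1.** From every policy there is a complete $J$-path of length at most $N(N+3)/2$.

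## 4. The number of steps

We call a report at $f$ *wrong* if it differs from the set $I(f)$ of the actual model.

**Theorem 4.1.** Consider an MDP or perfect information game with a discount factor $\beta<1$, or with the average reward and one of the tests of section 1. If at most $E$ reports are wrong, the algorithm stops after at most

$$\tfrac12(N+1)(N+2)\Big(1+\tfrac52\big(\log_2|H|+E\big)\Big)=O\big(N^5m\log m+N^2E\big) \tag{4.1}$$

evaluations. If the last report is correct, the final policy is optimal.

**Proof.** In case (ii) the patterns with $I(f)=R$ carry at most half of the weight. So the total weight is multiplied by at most $3/4$. The actual pattern belongs to $H$ and loses weight only on a wrong report. After $K$ steps of type (ii) we therefore have

$$2^{-E}\le|H|\,(3/4)^K,$$

whence $K\le\frac52(\log_2|H|+E)$.

A step of type (i) leaves $J$ unchanged and reduces the length of a shortest complete $J$-path by one. It can occur only while this length is positive, since it requires $J(f)=R\ne\emptyset$. By corollary 3.1 at most $N(N+3)/2$ such steps occur in succession.

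So there are at most $(K+1)(1+N(N+3)/2)$ evaluations. Lemma 2.3 gives the order of this bound. □

We now approximate the values as in [23]. Let $\beta=1$, and let all $P_f$ be unichained and aperiodic. Then there are $b$ and $\rho<1$ such that all entries of $P_f^t-P_f^*$ are at most $b\rho^t$ in absolute value, where $P_f^*:=\lim_tP_f^t$. Write $L_fv:=r_f+P_fv$, and let $sp(v)$ be the largest component of $v$ minus the smallest.

Fix $\alpha\in(0,1]$ and put $\alpha_n:=2^{-n}\alpha$. In the $n$-th evaluation, start from the previous vector and iterate $v:=L_fv$ until

$$sp(L_fv-v)\le\alpha_n^2. \tag{4.2}$$

Then report the pairs $(i,a)$ with

$$\sigma(i)\Big\{r(i,a)+\sum_jp^a_{ij}v(j)-(L_fv)(i)\Big\}>\alpha_n. \tag{4.3}$$

Put $\kappa:=Nb/(1-\rho)$. Let $\Delta$ be the smallest positive value of $\gamma_f(i,a)$ over all $f,i,a$, or 1 if there is none. The algorithm needs neither constant.

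**Corollary 4.1.** In the unichained aperiodic case the algorithm with the reports (4.3) finds an $\alpha$-optimal policy. It uses

$$O\big(N^5m\log m+N^2\log(2+\kappa+1/\Delta)\big)$$

evaluations.

**Proof.** By (4.2) we have $L_fv-v=g_fe+\delta$, with $|\delta|\le\alpha_n^2e$ and $P_f^*\delta=0$. Up to a constant vector,

$$w_f-v=\sum_{t\ge0}(P_f^t-P_f^*)\delta,$$

and the components of this sum are at most $\kappa\alpha_n^2$ in absolute value. So the left side of (4.3) differs from $\gamma_f(i,a)$ by at most $2\kappa\alpha_n^2$.

The report is therefore correct once $2\kappa\alpha_n\le1$ and $2\alpha_n<\Delta$. Hence $E=O(\log(2+\kappa+1/\Delta))$, and theorem 4.1 applies.

The final report is empty. So for any policy $h$ that differs from $f$ only in states of player 1,

$$L_hv-v\le(g_f+\alpha_n^2+\alpha_n)e.$$

Multiplying by $P_h^*$, as in lemma 3.1 of [23], gives $g_h\le g_f+\alpha$. The argument for player 2 is symmetric. □

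## 5. Exact solution; arithmetic operations on the data

If we do not insist on single improving switches, we can go straight to the end of the path.

**Theorem 5.1.** An optimal policy of a perfect information game with real data can be found with $O(N^3m\log m)$ exact evaluations. These take

- $O(N^5m(N+m)\log m)$ arithmetic operations and comparisons for a regular model;
- $O(N^6m(N+m)\log m)$ for the multichain average reward, where the policy found is Blackwell optimal.

The next policy to be evaluated is computed from the earlier reports alone, in space polynomial in $N$ and $m$.

**Proof.** Give weight 1 to the patterns that agree with all reports so far, and weight 0 to the others. By corollary 3.1 some policy is uncertain or has $J(f)=\emptyset$. Evaluate the first such policy. Unless the report is empty, at least half of the remaining patterns are discarded. The actual pattern is never discarded, so there are at most $1+\log_2|H|$ evaluations.

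In a regular model an evaluation takes $O(N^3+N^2m)$ operations. In the multichain case let $\beta<1$ be a variable. The test quantity multiplied by the positive number $\det(\mathrm{Id}-\beta P_f)$ is a polynomial in $\beta$ of degree at most $N$. We find it by interpolation from $N+1$ discounted evaluations. Its sign near $\beta=1$ is that of its first nonzero coefficient in powers of $1-\beta$.

To compute $J(f)$ we run through the subsets of $S\times A$ and count the agreeing patterns. By lemma 2.3 this takes polynomial space, and so does running through all $f$. □

The paths of section 1 can also be found in space polynomial in $N$, $m$ and the number of earlier reports. A depth-first search to depth $N(N+3)/2$ suffices.

**Corollary 5.1.** Perfect information games, discounted or with average reward, can be solved by algebraic computation trees of depth polynomial in $N$ and $m$. If P = PSPACE, they can be solved in strongly polynomial time.

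**Proof.** A computation tree counts only the operations on the data, so the first assertion is theorem 5.1. If P = PSPACE, the next policy can be computed in polynomial time. Each evaluation starts afresh from the data and uses Gaussian elimination and interpolation. On rational data all numbers therefore have polynomial length. □

## 6. Nearly optimal policies; reduction to deterministic games

In this section we give up exactness, and in return avoid the set $H$. The rewards lie in $[0,1]$. The payoff is the average reward, without chain assumptions, or $1-\beta$ times the discounted reward, $0<\beta<1$. We allow one extra operation: splitting a positive number into its binary mantissa and exponent.

We use two auxiliary kinds of game.

A *simple game* has nodes of the two players, two terminal nodes with payoffs 0 and 1, and $n$ chance nodes. Chance node $i$ leads to $i^+$ or $i^-$ with odds $x_i:1$. Under every policy a terminal is reached with probability one.

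An *energy game* is a directed graph with weighted arcs whose nodes are divided between the players. Solving it means finding the least vector $c\ge0$ such that $c(z)\ge c(z')-\text{weight}(z,z')$ holds for some arc from each node $z$ of player 1, and for all arcs from each node $z$ of player 2. This is polynomially equivalent to solving deterministic mean payoff games [2].

The first lemma combines the usual reduction to simple games [25], perturbation bounds of the kind given by Solan [21], and the rounding theorem of Frank and Tardos [7]. That theorem reads as follows. Given a rational $y\in\mathbb R^k$ and an integer $Q$, one can find an integer vector $\tilde y$ such that $z\cdot y$ and $z\cdot\tilde y$ have the same sign for all integer $z$ with $\sum|z_j|\le Q$. The bit length of $\tilde y$ and the number of operations are polynomial in $k$ and $\log Q$.

**Lemma 6.1.** Let $q$ be a positive integer. In a number of operations polynomial in $N$, $m$ and $q$ we can construct a simple game with the same policies and $n\le Nm(N+1)$, such that:

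(i) each $x_i$ has a mantissa of $q+1$ bits and lies in $[2^{-X},2^X]$, where $\log X$ is polynomial in $n$ and $q$;

(ii) under each policy the payoffs differ from those of the original game, with rewards $(1+r)/3$, by at most $2^{O(n)-q}$. This remains true if each $x_i$ is changed by a factor of at most $1+2^{-q}$.

**Proof.** We may assume $q\ge2n$. After each action let the play stop with odds $\lambda:1$, where $\lambda:=(1-\beta)/\beta$. On stopping, go to terminal 1 with probability $(1+r(i,a))/3$, and otherwise to terminal 0. If the play continues, draw the next state by a chain of chance nodes. This reproduces the discounted payoff.

For the average reward take $\lambda:=2^{-q}(p_0/N)^N$, with $p_0$ the least positive transition probability. By the Markov chain tree theorem [8, ch. 6], the payoff is a weighted mean of rewards over at most $N^N$ rooted forests. A forest with $k$ roots has weight $\lambda^k$ times the product of its transition probabilities. The forests with more than the least possible number of roots carry a fraction at most $2^{-q}$ of the weight. Omitting them gives the limit for $\lambda\to0$, which is the gain.

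Now fix a policy and a starting node in the simple game. By the same theorem the payoff is

$$\sum_{F\in\mathcal F_1}x^F\Big/\sum_{F\in\mathcal F}x^F,\qquad x^F:=\prod_{i\in F}x_i. \tag{6.1}$$

Here $\mathcal F_1\subset\mathcal F$ are families of sets of chance nodes that do not depend on $x$.

Write $x_i=\mu_i2^{y_i}$, with $1\le\mu_i<2$ and $y_i$ an integer. Apply the theorem of Frank and Tardos to $(y_1,\dots,y_n,1)$, with $Q=n+q$. Scale the result so that its last component is 1. Replace $x_i$ by an approximation of $\mu_i2^{\tilde y_i}$ with $q+1$ bits. This gives (i).

Divide both sums in (6.1) by the largest term $x^{F_0}$. For each $F\in\mathcal F$ the integer $\sum_Fy_i-\sum_{F_0}y_i$ is at most $n$. If it is at least $-q$, it is unchanged by the replacement. Otherwise it remains below $-q$. So each ratio $x^F/x^{F_0}$ changes by at most $2^{O(n)-q}$, also after the further change allowed in (ii). There are at most $2^n$ terms and the denominator is at least 1, so (ii) follows. □

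We next remove the chance moves. At a chance node player 1 announces a difference of values and player 2 chooses the successor, as in Martin's auxiliary game [14]. The difficulty is to manage with few announcements.

Put $W:=q+n(X+3)$. Let the grid $\Gamma$ consist of 0 and the numbers $\pm(1+j2^{-q})2^k$, with integers $0\le j\le2^q$ and $-W\le k<W$. Then $\log|\Gamma|$ is polynomial in $n$ and $q$.

For each chance node $i$ take a set $K_i$ with $\{0,\pm2^W\}\subset K_i\subset\Gamma$. Define

$$(T_Kv)(i):=\max_{t\in K_i}\min\{v(i^-)+x_it,\ v(i^+)-t\}. \tag{6.2}$$

At a node of a player, $T_K$ takes the maximum or minimum over the successors. Call $v$ a *subsolution* if it has the right values at the terminals and $v\le T_Kv$ elsewhere. Put

$$\ell_i(v):=\frac{v(i)-v(i^-)}{x_i},\qquad u_i(v):=v(i^+)-v(i).$$

At a chance node the subsolution inequality says that $[\ell_i(v),u_i(v)]$ contains a point of $K_i$. In particular $\ell_i(v)\le u_i(v)$, so $v(i)$ is at most the expectation of $v$ at the next node. Hence all subsolutions are at most $e$.

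The vector that vanishes outside terminal 1 is a subsolution. Since $T_K$ is monotone, there is a greatest subsolution $v^K$. It has components in $[0,1]$, increases with $K$, and is a fixed point of $T_K$. So $[\ell_i(v^K),u_i(v^K)]$ contains a point of $K_i$, but its interior contains none.

**Value approximation algorithm**

Start with $K_i=\{0,\pm2^W\}$, and repeat the following round until nothing is added.

Compute $v^K$. For each chance node $i$, let $s$ be the largest point of $K_i$ with $s\le\ell_i(v^K)$, and $t$ the smallest with $t\ge u_i(v^K)$. If the gap $(s,t)$ contains points of $\Gamma$, add a median of these points to $K_i$.

Let $w$ be the greatest subsolution when all $K_i$ equal $\Gamma$.

**Lemma 6.2.** The algorithm stops after $O(n\log|\Gamma|)$ rounds, with $v^K=w$.

**Proof.** For each chance node fix $t_i\in\Gamma\cap[\ell_i(w),u_i(w)]$. Let $v:=v^K$, so $v\le w$. Suppose $c:=\max(w-v)>0$, and let $C$ be the set of nodes where the maximum is attained. It contains no terminal.

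We claim that $t_i\notin K_i$ for some chance node $i\in C$. Otherwise $w\le T_Kw$ holds on $C$. For small $\eta>0$ the vector

$$v':=\max\{v,\ w-(c-\eta)e\}$$

equals $v$ outside $C$ and exceeds $v$ on $C$. The operator $T_K$ is monotone and commutes with adding constants, so $v'$ is a subsolution. This contradicts the maximality of $v$.

For this node $i$, the maximality of $w(i)-v(i)$ gives

$$\ell_i(v)\le\ell_i(w)\le t_i\le u_i(w)\le u_i(v).$$

So the gap bisected at $i$ is the gap of $K_i$ that contains $t_i$. For one node this can happen at most $1+\log_2|\Gamma|$ times. Hence $v^K=w$ after $O(n\log|\Gamma|)$ rounds.

From then on $v^K$ stays equal to $w$, and each round halves all gaps still concerned. So $O(\log|\Gamma|)$ further rounds suffice. □

**Theorem 6.1.** Under the assumptions of this section an $\varepsilon$-optimal policy can be computed by arithmetic and bit operations, splitting into mantissa and exponent, and solving energy games with integer weights. The number of operations, the number of energy games and their bit lengths are polynomial in $N$, $m$ and $\log(1/\varepsilon)$, independently of $r$, $p$ and $\beta$.

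**Proof.** Run the algorithm, and choose at each node of a player a best successor according to $w$.

For each chance node, $\ell_i(w)$ and $u_i(w)$ lie between the same two neighbouring points of $\Gamma$, endpoints included. If neither of these points is 0, then $w(i)$ is exactly the expectation at the next node for the odds $x_i\ell_i(w)/u_i(w)$. These odds differ from $x_i$ by a factor of at most $1+2^{-q}$. If one of the points is 0, then $w(i)$ is within $2^{-W}$ of the expectation for the odds $x_i$.

Consider the simple game with the odds changed in this way. All its chance probabilities are at least $2^{-X-2}$. So the expected number of chance moves is at most $n2^{n(X+2)}$, under every policy. The errors $2^{-W}$ therefore add up to at most $2^{-q}$, and our policy is $2^{1-q}$-optimal in that game. By lemma 6.1 it is $\varepsilon$-optimal in the original game, for a suitable $q=O(n+\log(1/\varepsilon))$.

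It remains to compute $v^K$. Give each chance node $i$ to player 1, and add a node $(i,t)$ of player 2 for each $t\in K_i$. Join $i$ to $(i,t)$. Join $(i,t)$ to $i^-$ with weight $x_it$, and to $i^+$ with weight $-t$. Join terminal 0 to terminal 1 with weight $-1$, and give terminal 1 a loop. All other weights are 0. On the old nodes the solution of this energy game is $c=e-v^K$.

Let $Q$ be the number of nodes. Each weight is an integer of absolute value at most $2^{2q+2}$, times a power of 2. Sort these powers, and shorten every gap between successive exponents to at most $2q+4+\lceil\log_2(2Q+1)\rceil$. After scaling we have integer weights of polynomial length. The sign of every signed sum of at most $2Q+1$ weights is preserved.

Energy games are positionally determined [2]. So $c(z)$ is minus the weight of a simple path from $z$, and which paths have this property depends only on such signs. We find one in the integer game by following arcs on which equality holds to a node with $c=0$. The comparisons of $\ell_i$ and $u_i$ with points of $K_i$, and the final choice of successors, are also signs of such sums. □

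The energy games can be solved in quasi-polynomial time by [18]. With unit cost arithmetic we get more. The results in [17, 26] solve a linear program with real coefficients in a number of arithmetic operations polynomial in its dimensions. Combining this with a substitution of Schewe [20] gives

**Corollary 6.1.** With unit cost arithmetic and the splitting operation, an $\varepsilon$-optimal policy can be found in a number of operations polynomial in $N$, $m$ and $\log(1/\varepsilon)$.

**Proof.** Consider one of the integer energy games, and put $M:=Q^Q+1$. For a node $z_0$ and an integer $\lambda\ge0$, consider the following linear system in $Y$:

- $0\le Y\le e$ and $Y(z_0)\ge M^{-\lambda}$;
- $Y(z)\le\sum_{z'}M^{\text{weight}(z,z')}Y(z')$ at the nodes of player 1;
- $Y(z)\le M^{\text{weight}(z,z')}Y(z')$ for all arcs from the nodes of player 2.

If $c(z_0)\le\lambda$, then $Y=M^{-c}$ is a solution.

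Conversely, given a solution, let player 1 always choose the largest term. This loses a factor of at most $Q$ per move. So every simple cycle reachable from $z_0$ has weight greater than $-1$, and every simple path from $z_0$ has weight greater than $-\lambda-1$. As the weights are integers, $c(z_0)\le\lambda$.

The coefficients are obtained by repeated squaring, and $c(z_0)$ by bisection on $\lambda$. □

The numbers in these linear programs may have exponentially many bits.

## 7. Concluding remarks

We have removed the dependence on the data in two ways.

(i) Theorem 4.1 with correct reports, and theorem 5.1, give exactly optimal policies, but their bookkeeping is bounded only in space.

(ii) Theorem 6.1 needs no such bookkeeping, but gives $\varepsilon$-optimal policies.

Whether both can be had together, that is, whether perfect information games have a strongly polynomial algorithm, is not settled here. By corollary 5.1 a negative answer would separate P from PSPACE.

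The bound (4.1) and the count of evaluations in theorem 5.1 use only lemma 2.1 and the size of $H$. They therefore also apply to nondegenerate linear complementarity problems with a P-matrix of order $N$. The patterns of these problems are unique sink orientations of the cube [22], and there are $2^{O(N^3)}$ of them [6]. So $O(N^3)$ inspections of the signs of a basic solution suffice, or $O(N^5)$ principal pivots, again with expensive bookkeeping.

## 8. References

[1] Avis, D. and O. Friedmann, An exponential lower bound for Cunningham's rule, Math. Programming 161 (2017).

[2] Bouyer, P., U. Fahrenberg, K.G. Larsen, N. Markey and J. Srba, Infinite runs in weighted timed automata with energy constraints, Proc. FORMATS, 2008.

[3] Disser, Y., O. Friedmann and A.V. Hopp, An exponential lower bound for Zadeh's pivot rule, Math. Programming 199 (2023).

[4] Disser, Y., G. Loho, M. Maat and N. Mosis, Lower bounds for ranking-based pivot rules, preprint, 2025.

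[5] Fearnley, J., Exponential lower bounds for policy iteration, Proc. ICALP, 2010.

[6] Foniok, J., B. Gärtner, L. Klaus and M. Sprecher, Counting unique-sink orientations, Discrete Appl. Math. 163 (2014).

[7] Frank, A. and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987).

[8] Freidlin, M.I. and A.D. Wentzell, Random Perturbations of Dynamical Systems, Springer, New York, 1984.

[9] Hansen, T.D., P.B. Miltersen and U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM 60 (2013).

[10] Koiran, P. and S. Perifel, VPSPACE and a transfer theorem over the reals, Comput. Complexity 18 (2009).

[11] Komargodski, I., M. Naor and E. Yogev, White-box vs. black-box complexity of search problems: Ramsey and graph property testing, J. ACM 66 (2019).

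[12] Littlestone, N. and M.K. Warmuth, The weighted majority algorithm, Inform. and Comput. 108 (1994).

[13] Ludwig, W., A subexponential randomized algorithm for the simple stochastic game problem, Inform. and Comput. 117 (1995).

[14] Martin, D.A., The determinacy of Blackwell games, J. Symbolic Logic 63 (1998).

[15] Matoušek, J., M. Sharir and E. Welzl, A subexponential bound for linear programming, Algorithmica 16 (1996).

[16] Miller, B.L. and A.F. Veinott, Discrete dynamic programming with a small interest rate, Ann. Math. Statist. 40 (1969).

[17] OpenAI, Strongly polynomial linear programming, preprint, November 2026.

[18] OpenAI, Turn-based stochastic mean-payoff games in deterministic quasipolynomial time, preprint, October 2026.

[19] Renegar, J., On the computational complexity and geometry of the first-order theory of the reals, part I, J. Symbolic Comput. 13 (1992).

[20] Schewe, S., From parity and payoff games to linear programming, Proc. MFCS, 2009.

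[21] Solan, E., Continuity of the value of competitive Markov decision processes, J. Theoret. Probab. 16 (2003).

[22] Stickney, A. and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, Math. Oper. Res. 3 (1978).

[23] Van der Wal, J., A policy improvement-value approximation algorithm for the ergodic average reward Markov decision process, Memorandum COSOR 78-27, Eindhoven University of Technology, 1978.

[24] Zhong, H. and Y. Ye, Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147, 2026.

[25] Zwick, U. and M. Paterson, The complexity of mean payoff games on graphs, Theoret. Comput. Sci. 158 (1996).

[26] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[27] Approximating the values of concurrent stochastic games in polynomial time, arXiv:2612.28612, 2026.
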